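# Almost-Linear Mixing for Weighted Sums with Exponentially Many Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chawla, Li and Scott estimate exponentially large weighted sums by simulating a Metropolis chain on $\{0,\dots,k\}^n$. Their main theorem assumes that exchanging the suffixes of two states changes the product of their weights by a factor of at most $g$, and that neighboring weights differ by a factor of at most $h$. For constant $g,h,k$ it gives mixing time $O(n^3)$. Under the same hypotheses, we show that the same chain mixes in $n\,e^{O(\sqrt{\ln n})}$ steps. The exponent of $n$ is optimal. The bound remains $n^{1+o(1)}$ when $\ln g=o(\ln^{1/3}n)$, and for every $g$ its dependence on $h$ is essentially logarithmic. The main step is a variance inequality that requires no locality, Markov property or stationarity of the weights.

**Keywords:** Markov chain Monte Carlo, mixing time, approximate tensorization, multiplicative weight updates, cutwidth

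## 1 Introduction

A learner such as Winnow or Weighted Majority can afford exponentially many inputs only if it can evaluate their weighted sum. Chawla, Li and Scott [5] index the inputs by $\Omega=\{0,\dots,k\}^n$ and estimate $W=\sum_x w(x)$, where $w>0$, by sampling from $\pi=w/W$ with a Metropolis chain. Their analysis makes two assumptions. For all prefixes $u,u'$ of equal length and all suffixes $v,v'$ of the complementary length,

$$w(uv)\,w(u'v')\le g\,w(uv')\,w(u'v). \tag{1}$$

For all $x,y$ that differ in one coordinate,

$$w(x)\le h\,w(y). \tag{2}$$

Their main theorem [5, Theorem 5] bounds the time to reach variation distance $\epsilon$ from a state $x$ by $2kn^2gh\,(\ln(1/\pi(x))+\ln(1/\epsilon))$. For a worst-case start this bound is at least of order $n^3$. It yields a fully polynomial randomized approximation scheme (FPRAS) when $g$ and $h$ are both polynomial.

We keep the chain and the hypotheses. Put

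$$\gamma=1+\ln g,\qquad \lambda=\ln((k+1)h),\qquad \Lambda=\min\Big\{\gamma gn,\ \exp\big(c_1\gamma^{3/2}\sqrt{\ln n}\big)\Big\},$$

where $c_1$ is an absolute constant. Theorem 9 shows that

$$O\big(kn\,(\Lambda+\lambda)\ln(n\lambda/\epsilon)\big)$$

steps suffice from every state. For fixed $k$ and $\epsilon$ this has three consequences.

- If $h$ is polynomial and $\ln g=o(\ln^{1/3}n)$, the mixing time is $n^{1+o(1)}$. This covers every polylogarithmic $g$. Uniform weights already require $\Omega(n\ln n)$ steps.
- If $g$ and $h$ are polynomial, the mixing time is $O(gn^2\ln^2 n)$.
- An FPRAS exists whenever $g$ and $\ln h$ are polynomial, so $h$ may be exponentially large.

The difficulty is that (1) permits strong dependence between coordinates that are arbitrarily far apart. A recursion that halves the set of coordinates may lose a constant factor at each of $\log_2 n$ levels. We show that dependence at well-separated scales accumulates across a single cut, where (1) limits it. The losses along any branch of the recursion therefore share one budget. This argument controls only configurations that are not too rare, and a separate stopping-time argument removes that restriction.

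Section 2 reviews earlier work and credits the tools we use. Section 3 contains the proofs. Section 4 gives applications, and Section 5 lists what remains open.

## 2 Related work

### 2.1 Canonical paths and separators

The central quantity is the approximate tensorization constant $C(\pi)$, defined in Section 3.1. It bounds the relaxation time of heat-bath dynamics in which each coordinate is updated at rate one.

The canonical path method [10], as used in [5], gives $C(\pi)=O(gn)$. Berger, Kenyon, Mossel and Peres [2, Proposition 1.1] use the same paths to obtain $ne^{(4\xi+2\Delta)\beta}$ for the Ising model at inverse temperature $\beta$ on a graph of cutwidth $\xi$ and maximum degree $\Delta$. Recursion over balanced separators, as developed by Chen [6], pays a constant factor per level. Under (1) this gives $n^{a(g)}$, where $a(g)$ is small for $g$ near $1$ but positive for every $g>1$. We know of no earlier bound under (1) alone that avoids a fixed power of $n$.

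### 2.2 One-dimensional systems

More is known under stronger hypotheses. Translation-invariant one-dimensional systems with finite-range interactions have spectral gaps and logarithmic Sobolev constants that do not deteriorate with size (Holley [8], Zegarliński [15]). We do not improve those results. Condition (1) allows inhomogeneous interactions of any range and any order.

For stationary mixing sequences, Bradley [3] showed that bounded density ratios between past and future must tend to one as the gap between them grows. The idea that dependence at different scales multiplies comes from this work. Lemma 7 is a quantitative version that does not assume stationarity.

### 2.3 Functional inequalities and annealing

We use the perturbation principle of Holley and Stroock [9] and recursion over overlapping blocks, as in Cesi [4]. Lemma 3 combines a John–Nirenberg stopping argument [11] with Maz'ya's truncation method (see [1]). Lemma 6 adapts the classical reflection of a walk and its decomposition at the maximum. The passage from variance to mixing time uses a lemma of Rothaus [13] and discrete-time entropy decay in the manner of Miclo [12]. The reduction from summation to sampling in Corollary 10 is standard; see [14, 7] for more refined reductions.

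## 3 The Markov chain and its mixing time

The chain $\mathcal M$ of [5] stays put with probability $1/2$. Otherwise it proposes one of the $kn$ neighbors $y$ of the current state $x$ uniformly, and accepts with probability $\min\{1,w(y)/w(x)\}$. It is reversible with respect to $\pi$. All implicit constants in this section are absolute.

### 3.1 Notation and a first bound

Call a positive distribution $\pi$ on a product of $n$ finite sets *$g$-bounded* if it satisfies (1). The sets may have any sizes, so that an interval of coordinates (a *block*) can be treated as one coordinate. Let $X\sim\pi$. We write $\pi_S$ for the marginal on $S$, $\pi(x_S)$ for its values, and $\|\cdot\|$ for the $L^2(\pi)$ norm.

Let $\mathrm E_B$ denote conditional expectation given the coordinates outside $B$, and put

$$V_B(f)=\|f-\mathrm E_Bf\|^2,\qquad D(f)=\sum_{i=1}^nV_{\{i\}}(f).$$

Thus $V_B(f)$ is the minimum of $\|f-\phi\|^2$ over all $\phi$ that do not depend on the coordinates in $B$. Also,

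$$D(f)=\frac12\sum_i\ \sum_{x,y\text{ differing only at }i}\frac{\pi(x)\pi(y)}{\pi(x_{[n]\setminus\{i\}})}\,(f(x)-f(y))^2. \tag{3}$$

Let $C(\pi)$ be the least $C\ge1$ such that $\operatorname{Var}f\le C\,D(f)$ for all $f$.

If a set $S$ of coordinates lies entirely to the left of a set $T$, define

$$\xi_{S,T}(x)=\frac{\pi(x_S)\,\pi(x_T)}{\pi(x_{S\cup T})}.$$

This equals $1$ if either set is empty.

**Lemma 1** *Let $\pi$ be $g$-bounded.*

*(i) Taking marginals, fixing the values of coordinates, and merging consecutive coordinates all preserve $g$-boundedness.*

*(ii) We have $1/g\le\xi_{S,T}\le g$. If $S'\subseteq S$ and $T'\subseteq T$, then*

$$\mathrm E[\xi_{S,T}\mid X_{S'\cup T'}]=\xi_{S',T'}. \tag{4}$$

*(iii) Let $J$ be an interval. Suppose that $\operatorname{Var}f\le\sum_{B\subseteq J}c_BV_B(f)$ for all $f$ under $\pi_J$, where $c_B\ge0$. Then $V_J(f)\le g^4\sum_Bc_BV_B(f)$ for all $f$ under $\pi$.*

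**Proof:** For marginals, sum (1) over the deleted coordinates of $u,u',v,v'$. Both sides factor as required. The other claims in (i) are immediate.

For (ii), apply (1) to $\pi_{S\cup T}$, both as written and with $v,v'$ interchanged, and sum over $u',v'$. Identity (4) follows by summing $\pi(x_S)\pi(x_T)$ over the coordinates outside $S'\cup T'$.

For (iii), condition first on the coordinates to the right of $J$ and then on those to its left. By (i) and (ii), the resulting law of $X_J$ has density in $[g^{-2},g^2]$ relative to $\pi_J$. By their descriptions as minima, the variance and each $V_B$ change by a factor of at most $g^2$. Now average over the conditioning. □

Let $\mathcal F_j$ be generated by $X_1,\dots,X_j$. Define an operator that averages over an independent suffix:

$$A_jf(x)=\sum_z f(x_{\le j},z)\,\pi_{\{j+1,\dots,n\}}(z).$$

Then $A_0f=\mathrm Ef$ and $A_nf=f$. By Lemma 1(ii), every $F\ge0$ satisfies

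$$g^{-1}\,\mathrm E[F\mid\mathcal F_j]\le A_jF\le g\,\mathrm E[F\mid\mathcal F_j]. \tag{5}$$

The operators $A_j$ and $A_{j-1}$ agree on functions that do not depend on $x_j$. Hence

$$A_jf-A_{j-1}f=A_je_j-A_{j-1}e_j,\qquad\text{where } e_j=f-\mathrm E_{\{j\}}f. \tag{6}$$

This recovers the canonical path bound.

**Lemma 2** *If $\pi$ is $g$-bounded, then $C(\pi)\le4gn$.*

**Proof:** By (5), (6) and Jensen's inequality, $\|A_jf-A_{j-1}f\|\le2\sqrt g\,\|e_j\|$. Sum over $j$ and apply Cauchy–Schwarz. □

### 3.2 Discarding rare events

For a $g$-bounded distribution it is enough to treat bounded functions, and a small additive error is harmless.

**Lemma 3** *Let $\pi$ be $g$-bounded and let $\kappa\ge1$. Suppose that under each marginal $\pi_{\{j+1,\dots,n\}}$, $0\le j<n$, every $[0,1]$-valued function $F$ satisfies*

$$\operatorname{Var}F\le\kappa D(F)+\frac1{864g^2}.$$

*Then $C(\pi)\le2^{15}g^3\kappa$.*

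**Proof:** Put $s=1/(864g^3\kappa)$. We first show that every $[0,1]$-valued $F$ with $\mathrm EF\le1/2$ satisfies

$$\Pr[F=1]\le\tfrac18\mathrm EF+D(F)/s. \tag{7}$$

Let $\Gamma=\sum_j(F-\mathrm E_{\{j\}}F)^2$, so that $\mathrm E\Gamma=D(F)$. Call time $j$ *calm* if $\mathrm E[\Gamma\mid\mathcal F_i]\le s$ for all $0\le i\le j$. By Doob's maximal inequality, all times are calm except with probability at most $D(F)/s$.

Let $\tau$ be the first $j$ with $A_jF>2/3$. Then $\tau\ge1$, and $\tau\le n$ whenever $F=1$. By (5), $\mathrm E[F\mid\mathcal F_\tau]\ge2/(3g)$ on $\{\tau\le n\}$. Therefore

$$\Pr[\tau\le n]\le\tfrac32g\,\mathrm EF.$$

Fix a prefix $x_{\le j}$ for which $\tau=j$ and $j$ is calm. By (5) and (6),

$$|A_jF-A_{j-1}F|\le\sqrt{A_j\Gamma}+\sqrt{A_{j-1}\Gamma}\le2\sqrt{gs}<1/6,$$

so $A_jF\le5/6$. Under the suffix marginal, the function $F(x_{\le j},\cdot)$ has $D\le A_j\Gamma\le gs$, by the description of $V_{\{i\}}$ as a minimum. Its variance is therefore at most $1/(432g^2)$, trivially so when $j=n$. Chebyshev's inequality and (5) give

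$$\Pr[F=1\mid x_{\le j}]\le g\cdot\frac{36}{432g^2}=\frac1{12g}.$$

Multiplying by the bound on $\Pr[\tau\le n]$ and adding the probability that some time is not calm proves (7).

Now let $f\ge0$ satisfy $\Pr[f>0]\le1/2$. For $i\in\mathbb Z$ put $p_i=\Pr[f\ge2^i]$ and $F_i=\min\{1,(2^{-i}f-1)_+\}$. Then (7) gives $p_{i+1}\le p_i/8+D(F_i)/s$. Since $\sum_i2^i|F_i(x)-F_i(y)|=|f(x)-f(y)|$, formula (3) gives $\sum_i4^iD(F_i)\le D(f)$. Hence the finite quantity $\Sigma=\sum_i4^ip_i$ satisfies $\Sigma\le\Sigma/2+4D(f)/s$, and

$$\mathrm Ef^2\le4\Sigma\le32D(f)/s.$$

For general $f$, subtract a median and apply this to the positive and negative parts. By (3), their values of $D$ sum to at most $D(f)$. Finally, $32\cdot864<2^{15}$. □

### 3.3 Dependence across a block

Fix a $g$-bounded $\pi$ and an integer $m\ge\gamma$, to be chosen in Theorem 8. Define

$$R=2^{14}g^34^m,\qquad \eta=(7/8)^{\ell/2},\qquad N=\lceil4g\rceil^{\ell},$$

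where $\ell$ is the least integer for which $\eta<1/(10g^4R^2m)$. Then $\ell=\Theta(m)$, so

$$\ln N=\Theta(\gamma m). \tag{8}$$

For intervals $B\subseteq I$, define the *leak* $\sigma_I(B)$ to be the least $\sigma\ge0$ such that

$$\Pr[\xi_{S,T}>e^\sigma]\le1/R\quad\text{and}\quad\Pr[\xi_{S,T}<e^{-\sigma}]\le1/R$$

whenever $S\subseteq I$ lies to the left of $B$ and $T\subseteq I$ lies to its right. The leak is at most $\ln g$. It does not increase when $B$ grows or $I$ shrinks.

**Lemma 4** *Let $I$ be partitioned into $M\le3N$ blocks $B_i$ with $\sigma_I(B_i)\le\sigma$. Then, under $\pi_I$,*

$$\operatorname{Var}f\le\exp\big(O(\gamma^2+\gamma m\sigma)\big)\sum_iV_{B_i}(f).$$

**Proof:** Treat the blocks as coordinates $1,\dots,M$. If $\sigma>1/40$, the claim follows from Lemma 2 and (8). So assume $\sigma\le1/40$, and suppose first that $M\le2^m$.

Let $F$ take values in $[0,1]$. Consider an interval $J=[a,b]$ with $b-a\ge2$. Put $c=\lfloor(a+b)/2\rfloor$ and

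$$\phi=F-\mathrm E_JF,\qquad U=\mathrm E_{[c,b]}\phi,\qquad U'=\mathrm E_{[a,c]}\phi.$$

Both $U$ and $U'$ are orthogonal projections of $\phi$. Expanding $\|\phi-U-U'\|^2\ge0$ therefore gives

$$V_{[a,c]}(F)+V_{[c,b]}(F)=2\|\phi\|^2-\|U\|^2-\|U'\|^2\ge V_J(F)-2\mathrm E[UU']. \tag{9}$$

Let $L$ and $L'$ be the sets of coordinates to the left and right of $J$. Let $Y=[a,c-1]$ and $Y'=[c+1,b]$. Put

$$\zeta=\frac{\pi(x_Y\mid x_{L\cup L'})\,\pi(x_{Y'}\mid x_{L\cup L'})}{\pi(x_{Y\cup Y'}\mid x_{L\cup L'})}=\frac{\xi_{L\cup Y,\,Y'\cup L'}\ \xi_{L,L'}}{\xi_{L\cup Y,\,L'}\ \xi_{L,\,Y'\cup L'}}.$$

Given $X_{L\cup L'}$, the functions $U$ and $U'$ have mean zero and depend only on $X_Y$ and $X_{Y'}$ respectively. Hence $\mathrm E[\zeta UU']=0$.

Lemma 1 gives $|1-\zeta|\le g$ everywhere. Each of the four ratios $\xi$ is taken across block $c$. So, except with probability at most $8/R$, we have $|\ln\zeta|\le4\sigma$ and thus $|1-\zeta|\le5\sigma$. Since $|U|,|U'|\le1$,

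$$\mathrm E[UU']=\mathrm E[(1-\zeta)UU']\le5\sigma V_J(F)+8g/R.$$

Substituting in (9) and using $(1-10\sigma)^{-1}\le e^{20\sigma}<2$, we obtain

$$V_J(F)\le e^{20\sigma}\big(V_{[a,c]}(F)+V_{[c,b]}(F)+16g/R\big).$$

The case $M=1$ is trivial. Otherwise iterate from $[1,M]$. The recursion has depth at most $m$, makes fewer than $2^m$ splits, and ends with each pair $\{i,i+1\}$ exactly once. Lemma 2, applied conditionally, gives $V_{\{i,i+1\}}\le8g(V_{\{i\}}+V_{\{i+1\}})$. Consequently

$$\operatorname{Var}F\le16g\,e^{20\sigma m}D(F)+\frac{16g\,4^m}{R}=16g\,e^{20\sigma m}D(F)+\frac1{1024g^2}.$$

The same argument applies to every suffix marginal. By Lemma 3, the tensorization constant of the blocks is at most $2^{19}g^4e^{20\sigma m}$.

For general $M\le3N$, group consecutive blocks into a tree in which each node has at most $2^m$ children. By (8), depth $O(\gamma)$ suffices. Each group has leak at most $\sigma$ within its parent. By the case just proved and Lemma 1(iii), each level costs a factor $\exp(O(\gamma+\sigma m))$. □

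We next arrange for each block to pay only for its own leak.

**Lemma 5** *Let $I$ be partitioned into at most $3N$ blocks $B_i$. Then, under $\pi_I$,*

$$\operatorname{Var}f\le\sum_i\exp\big(O(\gamma^2+\gamma m\,\sigma_I(B_i))\big)\,V_{B_i}(f).$$

**Proof:** The *class* of a block $B$ is the least integer $j\ge0$ with $\sigma_I(B)\le2^j\gamma/m$. We decompose $I$ in stages. At stage $j$, every unfinished interval is a run of blocks of class at least $j$. At stage $0$ the only run is $I$.

A run with no block of class $j$ passes unchanged to the next stage. Any other run is partitioned into consecutive groups, each containing exactly one block of class $j$. Each group has leak at most $2^j\gamma/m$, so by Lemma 4 this split costs $\exp(O(2^j\gamma^2))$. We then split each group into its class-$j$ block, which is now finished, and the runs on its two sides. By Lemma 2 this costs at most $12g$. Lemma 1(iii) composes these inequalities at a further cost of $g^4$ per split.

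A block $B$ of class $j$ takes part only in stages $0,\dots,j$, so its coefficient is $\exp(O(2^j\gamma^2))$. By minimality of $j$, we have $2^j\gamma^2\le\gamma^2+2\gamma m\,\sigma_I(B)$. □

### 3.4 A budget for the leaks

We begin with a law of large numbers. An overline denotes an average over $r=1,\dots,N$.

**Lemma 6** *Let $J_1,\dots,J_N$ be disjoint intervals, and let $f_r$ be a function of $X_{J_r}$. Then*

$$\operatorname{Var}\overline{f_r}\le\eta^2\,\overline{\operatorname{Var}f_r}. \tag{10}$$

*Moreover, every function $u$ satisfies*

$$\overline{\operatorname{Var}\mathrm E[u\mid X_{J_r}]}\le\eta^2\operatorname{Var}u. \tag{11}$$

**Proof:** We prove (10) for $b=\lceil4g\rceil$ intervals, with $7/8$ in place of $\eta^2$. Applying this $\ell$ times to consecutive groups then gives (10).

Number the intervals from left to right, and let $X'$ be an independent copy of $X$. Put

$$d_r=f_r(X)-f_r(X'),\qquad |d|^2=\sum_rd_r^2,\qquad s_t=\sum_{r\le t}\operatorname{sgn}d_r,$$

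and let $P$ be the number of positive $d_r$. Call $t\in\{1,\dots,b\}$ a *pivot* if $s_r<s_t$ for $0\le r<t$ and $s_r\ge s_t$ for $r>t$.

Suppose $s_b>0$. The first condition holds at the first visit to each level $1,\dots,s_b$, and the second holds at the last visit to each of these levels. So there are at least $2s_b-b\ge4P-3b$ pivots. This bound is trivially true when $s_b\le0$.

Given a pivot $t$, exchange the coordinates of $X$ and $X'$ to the right of $J_t$. This negates $d_r$ for $r>t$ and makes $t$ the first maximizer of the new walk. Hence the map from triples $(X,X',t)$ to exchanged pairs is injective. It preserves $|d|^2$, and by (1) it decreases probability by a factor of at most $g$. Therefore

$$\mathrm E\big[(4P-3b)_+|d|^2\big]\le g\,\mathrm E|d|^2.$$

When $\sum_rd_r>0$, Cauchy–Schwarz gives $(\sum_rd_r)^2\le P|d|^2$. Also $P\le\frac34b+\frac14(4P-3b)_+$. Since $d$ and $-d$ have the same law,

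$$\mathrm E\Big(\sum_rd_r\Big)^2\le\Big(\frac{3b}4+\frac g2\Big)\mathrm E|d|^2\le\frac{7b}8\,\mathrm E|d|^2.$$

Dividing by $2b^2$ gives the claim.

For (11), take $f_r=\mathrm E[u\mid X_{J_r}]$. Then $\overline{\operatorname{Var}f_r}=\operatorname{Cov}(u,\overline{f_r})$, and we apply Cauchy–Schwarz and (10). □

For an interval $J$, let $\xi^J_t=\xi_{J^{\le t},J^{>t}}$, where $J^{\le t}$ and $J^{>t}$ are the two sides of a cut $t$ of $J$. We allow the two trivial cuts. Call a function $\theta$ of $X_J$ *admissible* if $0\le\theta\le R$ and $\mathrm E\theta=1$. Optimizing over admissible $\theta$, define

$$q^+(J)=\max_\theta\mathrm E\big[\theta\max_t\xi_t^J\big],\qquad q^-(J)=\min_\theta\mathrm E\big[\theta\min_t\xi_t^J\big],\qquad Q(J)=\ln\frac{q^+(J)}{q^-(J)}.$$

We have $1/g\le q^-\le1\le q^+\le g$. Thus $0\le Q\le2\ln g$, and $Q=0$ on single coordinates.

If $J\subseteq I$ and the cut $t$ is chosen as a function of $X_J$, then (4) gives $\mathrm E[\theta\xi^I_t]=\mathrm E[\theta\xi^J_t]$. It follows that $q^+$ and $Q$ are nondecreasing under inclusion, and $q^-$ is nonincreasing.

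The next lemma shows that $Q$ acts as a budget for the leaks.

**Lemma 7** *Let $B\subseteq I$ be intervals. If $B$ contains $N$ disjoint intervals $J_r$ with $Q(J_r)\ge v$, then*

$$\sigma_I(B)\le Q(I)-v+1/m.$$

**Proof:** Let $S,T\subseteq I$ lie to the left and right of $B$, and let $\theta$ be an admissible function of $X_{S\cup T}$. Put $\delta=5g^3R^2\eta$, so that $\delta<1/(2gm)$. We claim that

$$q^+(I)\ge\mathrm E[\theta\xi_{S,T}]\ \overline{q^+(J_r)}-\delta,\qquad q^-(I)\le\mathrm E[\theta\xi_{S,T}]\ \overline{q^-(J_r)}+\delta. \tag{12}$$

Fix a sign. Choose an admissible $\phi_r$ and a cut $t_r$ of $J_r$, both functions of $X_{J_r}$, such that $\mathrm E[\phi_r\xi^{J_r}_{t_r}]=q^\pm(J_r)$. Write $y,x,z$ for values of $X_S,X_{J_r},X_T$, and let $\tilde{\mathrm E}$ denote expectation under the product law $\pi(y)\pi(x)\pi(z)$. Put

$$a_t=\frac{\pi(y\mid x_{\le t})}{\pi(y)},\qquad b_t=\frac{\pi(z\mid x_{>t})}{\pi(z)}.$$

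Conditioning on $X_{S\cup J_r\cup T}$ and using (4), we get

$$\mathrm E[\theta\phi_r\xi^I_{t_r}]=\sum_{y,x,z}\theta(y,z)\,\phi_r(x)\,\pi(y,x_{\le t_r})\,\pi(x_{>t_r},z)=\tilde{\mathrm E}\big[\theta\phi_r\xi^{J_r}_{t_r}a_{t_r}b_{t_r}\big].$$

If $a_{t_r}b_{t_r}$ is replaced by $1$, the right side becomes $\mathrm E[\theta\xi_{S,T}]\,q^\pm(J_r)$. We now bound the error of this replacement.

For fixed $y$, the function $u_y=\pi(y\mid X_B)/\pi(y)$ has mean $1$ and lies in $[0,g]$, so its variance is at most $g$. The sequence $a_t$ is the martingale of conditional expectations of $u_y$ as $J_r$ is revealed from left to right. Doob's $L^2$ inequality, Cauchy–Schwarz and (11) give

$$\overline{\tilde{\mathrm E}\max_t|a_t-1|}\le2\eta\sqrt g.$$

The same bound holds for $b_t$, by revealing $J_r$ from right to left. We have $|a_tb_t-1|\le g|a_t-1|+|b_t-1|$ and $\theta\phi_r\xi^{J_r}_{t_r}\le R^2g$. Hence

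$$\Big|\,\overline{\mathrm E[\theta\phi_r\xi^I_{t_r}]}-\mathrm E[\theta\xi_{S,T}]\ \overline{q^\pm(J_r)}\,\Big|\le4g^3R^2\eta. \tag{13}$$

For the plus sign, let $Z=\max_t\xi^I_t\le g$. By (10), $\|\overline{\phi_r}-1\|\le\eta\sqrt R$. Therefore

$$q^+(I)\ge\mathrm E[\theta Z]\ge\mathrm E[\theta\,\overline{\phi_r}\,Z]-gR^2\eta\ge\overline{\mathrm E[\theta\phi_r\xi^I_{t_r}]}-gR^2\eta.$$

For the minus sign, take $Z=\min_t\xi^I_t$. The same steps give $q^-(I)\le\overline{\mathrm E[\theta\phi_r\xi^I_{t_r}]}+gR^2\eta$. Together with (13), this proves (12).

Let $\Delta=Q(I)-v\ge0$. The quantities $\ln(q^+(I)/q^+(J_r))$ and $\ln(q^-(J_r)/q^-(I))$ are nonnegative and sum to at most $\Delta$. So each is at most $\Delta$.

Suppose that $\Pr[\xi_{S,T}>e^{\Delta+1/m}]>1/R$. The normalized indicator of this event is admissible. Using it as $\theta$ in (12) gives $q^+(I)\ge e^{1/m}q^+(I)-\delta$. This forces $\delta\ge1/m$, a contradiction.

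Similarly, $\Pr[\xi_{S,T}<e^{-\Delta-1/m}]>1/R$ would give $q^-(I)\le e^{-1/m}q^-(I)+\delta$. This forces $\delta\ge1/(2gm)$, again a contradiction. □

### 3.5 The main bounds

**Theorem 8** *There is an absolute constant $c_0$ such that every $g$-bounded distribution on $n\ge2$ coordinates satisfies*

$$C(\pi)\le K(n,g):=\min\Big\{4gn,\ \exp\big(c_0\gamma^{3/2}\sqrt{\ln n}\big)\Big\}.$$

**Proof:** The first bound is Lemma 2, and it implies the second when $\ln n<\gamma^3$. So assume $\ln n\ge\gamma^3$, and take $m=\lceil\sqrt{(\ln n)/\gamma}\,\rceil\ge\gamma$.

We build a tree of intervals whose root is $[n]$ and whose leaves are the single coordinates. If $2\le|I|<N$, the children of $I$ are its coordinates. If $|I|\ge N$, let $v(I)\ge0$ be the largest $v$ such that $I$ contains $N$ disjoint intervals with $Q\ge v$.

In the second case, repeatedly remove from $I$ the shortest initial interval with $Q>v(I)$, for as long as one exists. By maximality of $v(I)$, fewer than $N$ intervals are removed. Split each of them into its last coordinate and the rest. These pieces, and the final remainder, all have $Q\le v(I)$. Make at most $N-1$ further cuts so that every piece has length at most $\lceil|I|/N\rceil$. The resulting pieces are the children of $I$. There are at most $3N$ of them, and each has $Q\le v(I)$ by monotonicity.

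Consider a path $I_0\supset I_1\supset\dots\supset I_d$ from the root to a leaf. Its length satisfies $d\le\lceil\log_Nn\rceil$. For $j\le d-3$, the interval $I_{j+1}$ has a child that is not a leaf, so $|I_{j+1}|\ge N$. Lemma 7 then gives

$$\sigma_{I_j}(I_{j+1})\le Q(I_j)-v(I_{j+1})+\frac1m\le Q(I_j)-Q(I_{j+2})+\frac1m.$$

The remaining leaks on the path, at most two, are each at most $\ln g$. Telescoping gives

$$\sum_{j<d}\sigma_{I_j}(I_{j+1})\le6\gamma+d/m.$$

Apply Lemma 5 at every internal node, and compose the inequalities with Lemma 1(iii). The logarithm of the resulting coefficient of $V_{I_d}(f)$ is

$$O\Big(d\gamma^2+\gamma m\sum_{j<d}\sigma_{I_j}(I_{j+1})\Big)=O(d\gamma^2+\gamma^2m).$$

By (8), $d=O(1+(\ln n)/(\gamma m))$. So the logarithm is $O(\gamma(\ln n)/m+\gamma^2m)=O(\gamma^{3/2}\sqrt{\ln n})$. □

We return to $\Omega=\{0,\dots,k\}^n$, with $\lambda$ and $\Lambda$ as in Section 1.

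**Theorem 9** *Let $n\ge2$ and $0<\epsilon\le1/2$, and suppose that $w>0$ satisfies (1) and (2). Then $\mathcal M$ has relaxation time at most $2kn\,K(n,g)$. From any initial state, it is within variation distance $\epsilon$ of $\pi$ after*

$$T(\epsilon)=O\big(kn\,(\Lambda+\lambda)\ln(n\lambda/\epsilon)\big)$$

*steps.*

**Proof:** Let $P$ be the transition matrix. Neighbors $x,y$ satisfy $\pi(x)P(x,y)=\min\{\pi(x),\pi(y)\}/(2kn)$. Comparing with (3),

$$\mathcal E(f):=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2\ge\frac{D(f)}{2kn}. \tag{14}$$

The relaxation bound now follows from Theorem 8.

Write $\operatorname{Ent}u=\mathrm E[u\ln u]-\mathrm Eu\ln\mathrm Eu$. Let $L(n)$ be the least constant such that $\operatorname{Ent}f^2\le L(n)D(f)$ for all $f$ and all distributions on at most $n$ coordinates that satisfy (1) and (2). This class is closed under fixing coordinates. Rothaus's lemma [13] states that, on any probability space,

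$$\operatorname{Ent}f^2\le\operatorname{Ent}\big((f-\mathrm Ef)^2\big)+2\operatorname{Var}f.$$

On one coordinate every probability is at least $e^{-\lambda}$, so $(f-\mathrm Ef)^2\le e^\lambda\operatorname{Var}f$. Hence $L(1)\le\lambda+2$.

For $n\ge2$, split the coordinates into left and right halves. Let $u\ge0$ have mean $1$, and let $u_1,u_2$ be its conditional expectations given the two halves. Jensen's inequality and Lemma 1(ii) give

$$\operatorname{Ent}u_1+\operatorname{Ent}u_2-\operatorname{Ent}u=\mathrm E\Big[u\ln\frac{u_1u_2}u\Big]\le\ln\mathrm E[u_1u_2]\le\ln g.$$

The difference $\operatorname{Ent}u-\operatorname{Ent}u_i$ is the expected conditional entropy of $u$ given half $i$. So $\operatorname{Ent}u$ is at most $\ln g$ plus the sum of the two expected conditional entropies. Apply this to $u=(f-\mathrm Ef)^2/\operatorname{Var}f$ and use Rothaus's lemma and Theorem 8. The result is

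$$L(n)\le L(\lceil n/2\rceil)+(2+\ln g)\,K(n,g).$$

Now iterate. The first bound in $K$ sums to $O(gn)$, and the second is incurred at most $\lceil\log_2n\rceil$ times. For a suitable $c_1$ we obtain $L(n)=O(\lambda+\Lambda)$.

Finally, let $u$ be the density of the current distribution relative to $\pi$. The next density is $Pu$. The matrix $P'=2P-\mathrm{Id}$ is stochastic and reversible, and $Pu(x)=\sum_yP'(x,y)\frac{u(x)+u(y)}2$. For $\psi(z)=z\ln z$, Pinsker's inequality on two points gives

$$\frac{\psi(a)+\psi(b)}2-\psi\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(a+b)}\ge\frac{(\sqrt a-\sqrt b)^2}4.$$

By convexity of $\psi$ and (14),

$$\operatorname{Ent}u-\operatorname{Ent}Pu\ge\mathcal E(\sqrt u)\ge\frac{\operatorname{Ent}u}{2knL(n)}.$$

By (2), every state has probability at least $e^{-n\lambda}$, so the initial entropy is at most $n\lambda$. After $\lceil2knL(n)\ln(n\lambda/\epsilon^2)\rceil$ steps it is at most $\epsilon^2$. Pinsker's inequality completes the proof. □

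**Corollary 10** *Under the hypotheses of Theorem 9, let $r=\lceil n\lambda\rceil$. Given $g$, $h$ and an oracle for $w$, one can estimate $W$ within a factor $1\pm\epsilon$, with probability at least $3/4$, using*

$$O\big(r\epsilon^{-2}\,T(\epsilon^2/r)\big)$$

*Metropolis steps. In particular, if $k$, $g$, $\ln h$ and the time to evaluate $w$ are polynomial, this is an FPRAS.*

**Proof:** Let $Z_i=\sum_xw(x)^{i/r}$, so that $Z_0=(k+1)^n$ and $Z_r=W$. For $0\le i<r$, the weights $w^{i/r}$ satisfy (1) and (2). Let $Y_i=w(X)^{1/r}$, where $X$ is drawn in proportion to these weights. Then

$$\mathrm EY_i=\frac{Z_{i+1}}{Z_i},\qquad\rho_i:=\frac{\mathrm EY_i^2}{(\mathrm EY_i)^2}=\frac{Z_{i+2}Z_i}{Z_{i+1}^2}.$$

The product $\prod_i\rho_i$ telescopes to $(Z_{r+1}/Z_r)/(Z_1/Z_0)$, which is at most $(\max w/\min w)^{1/r}\le e$. Since each $\rho_i\ge1$, we have $\sum_i(\rho_i-1)<2$.

Average $S=\lceil40/\epsilon^2\rceil$ independent copies of each $Y_i$, and output $Z_0$ times the product of the averages. This estimator has mean $W$ and relative variance at most $e^{2/S}-1\le\epsilon^2/10$. By Chebyshev's inequality it fails with probability at most $1/10$. Drawing each sample within variation distance $1/(10rS)$ adds at most $1/10$ to the failure probability. □

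## 4 Example applications

### 4.1 Multiplicative updates with bounded overlap

Suppose that $w(x)=\prod_j\alpha^{\phi_j(x)}$, where $\alpha>1$ and $|\phi_j|\le1$. Suppose also that, for each cut, at most $b$ of the functions $\phi_j$ depend on coordinates on both sides. All other factors cancel in (1), so $g=\alpha^{4b}$ is valid. If the number of updates is polynomial, Corollary 10 gives an FPRAS for fixed $\alpha,k$ and $b=O(\ln n)$. If $b=o(\ln^{1/3}n)$ and each coordinate is involved in $n^{o(1)}$ updates, the chain mixes in $n^{1+o(1)}$ steps. A single update may involve any number of coordinates.

The Ising model on a graph of cutwidth $\xi$ is a similar example. With the vertices in an optimal order, it satisfies (1) with $g=e^{4\beta\xi}$, for arbitrary external fields. By Theorem 8, its heat-bath dynamics has relaxation time at most

$$\exp\Big(O\big((1+\beta\xi)^{3/2}\sqrt{\ln n}\big)\Big).$$

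This is $n^{o(1)}$ when $\beta\xi=o(\ln^{1/3}n)$, whereas the bound of [2] is always at least $n$.

### 4.2 Winnow with linear inputs

For learning DNF with linear inputs, [5, Lemmas 15 and 16] give $g\le n+1$ and $h\le2\alpha^{M/(n+1)}$ after $M$ mistakes. The mixing bound derived there [5, Corollary 17] is exponential in $M/n$. For fixed $k$ and $\alpha$, Theorem 9 gives

$$O\big((n^3\ln n+M)\ln((n+M)/\epsilon)\big),$$

which is polynomial in both $n$ and $M$. This concerns only the cost of sampling. It does not bound the number of mistakes, and it does not yield an efficient DNF learner.

### 4.3 Discussion

When $g=h=k=1$, the chain is the lazy walk on the Boolean cube, which needs $\Omega(n\ln n)$ steps. So the exponent of $n$ in Theorem 9 cannot be lowered for any fixed $g$ and $h$.

Some polynomial dependence on $g$ is also necessary. On $\{0,1\}^n$, let $w(x)=\sqrt g$ if $x_1=x_2$, and $w(x)=1$ otherwise. Then (1) holds, and the test function $x_1$ shows that the relaxation time of $\mathcal M$ is at least $n(1+\sqrt g)/2$.

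## 5 Conclusions and future work

For bounded $g$, $h$ and $k$, the hypotheses of [5] imply almost-linear mixing. For every $g$, they imply a mixing bound that depends on $h$ only through $\ln h$.

We have not shown that $C(\pi)$ is bounded by a function of $g$ alone. When $g$ is a fixed power of $n$, our bound on $C(\pi)$ is still $O(gn)$, and the gain in mixing time comes only from the entropy argument. A bound $C(\pi)\le(2g)^{O(1)}$ would close both gaps. Our proofs also require positive weights, so they do not cover the truncated cubes that arise in ensemble pruning.

## References

[1] D. Bakry, T. Coulhon, M. Ledoux, and L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.*, 44, 1995.

[2] N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields*, 131, 2005.

[3] R. C. Bradley. On the ψ-mixing condition for stationary random sequences. *Trans. Amer. Math. Soc.*, 276, 1983.

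[4] F. Cesi. Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields. *Probab. Theory Related Fields*, 120, 2001.

[5] D. Chawla, L. Li, and S. Scott. On approximating weighted sums with exponentially many terms. Technical Report TR-UNL-CSE-2003-1, University of Nebraska, 2003.

[6] Z. Chen. Combinatorial approach for factorization of variance and entropy in spin systems. arXiv:2307.08212, 2023.

[7] H. Guo, H. Liu, X. Yang, Y. Yin, and Y. Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.

[8] R. Holley. Rapid convergence to equilibrium in one dimensional stochastic Ising models. *Ann. Probab.*, 13, 1985.

[9] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statist. Phys.*, 46, 1987.

[10] M. Jerrum and A. Sinclair. The Markov chain Monte Carlo method: An approach to approximate counting and integration. In *Approximation Algorithms for NP-Hard Problems*. PWS, 1996.

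[11] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.*, 14, 1961.

[12] L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 1997.

[13] O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 64, 1985.

[14] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM*, 56, 2009.

[15] B. Zegarliński. Log-Sobolev inequalities for infinite one dimensional lattice systems. *Comm. Math. Phys.*, 133, 1990.
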